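# Tight Lower Bounds for Every Client Schedule in Federated SGD with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with differential privacy (DP), a server queries $b$ of $N$ clients in each of $T$ rounds, and every reply uses up privacy budget. Zhou et al. chose $T$ and $b$ by minimizing an upper bound on the error of FedSGD. We determine how much further tuning can achieve. We construct one smooth, strongly convex instance on which FedSGD is slow for every sequence of clients and every sequence of learning rates up to the inverse strong convexity constant, even if both are chosen with full knowledge of the losses. After a burn-in, the bound is tight up to absolute constants. For permutation-based SGD in dimension $p$, it improves the known lower bound by a factor of order $\min\{p,N\}$ and removes the restriction to constant learning rates. We then find the optimal error of the Laplace mechanism over all numbers of queries, selection rules, budget splits and standard learning rates. If $\sigma$ is the noise level of a single reply, this error has order $\sigma^{4/3}$ as $\sigma\to0$ for every $b<N$, and order $\sigma^2$ for $b=N$. The optimized bound of Zhou et al. has order $\sigma$.

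## I. Introduction

In federated learning, a parameter server (PS) trains a model by repeatedly querying clients that keep their own data [2]. Replies can reveal that data, so clients may add noise to make them differentially private. A client that replies more often must add more noise to each reply.

Zhou et al. [1] studied this tradeoff for FedSGD with DP on clients (FedSGD-DPC). The PS issues $T$ queries, each to $b$ of the $N$ clients. For $\mu$-strongly convex and $\lambda$-smooth losses with $\kappa=\lambda/\mu$, their bound on the expected squared distance to the optimum under Laplace noise has order

$$\frac1{T+\kappa}\left(\kappa Y_0+\frac{\lambda\Gamma}{\mu^2}+\frac{N-b}{N-1}\,\frac{G^2}{\mu^2b}+\frac{\sigma^2bT^2}{\mu^2N^2}\right).\tag{1}$$

Here $Y_0$ is the initial error, $\Gamma$ measures heterogeneity, $G$ bounds the gradients, and $\sigma^2$ is the noise variance of a client that replies once. As $\sigma\to0$, the minimum of (1) has order $\sigma$ for every $b$.

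The bound (1) concerns one learning-rate schedule, uniformly sampled clients and an equal split of the budget. The PS could instead choose clients whose gradients cancel, change the learning rates, or save budget for late rounds. We ask how small the error can become when all these choices are optimized together.

Our contributions are as follows.

- We prove a lower bound for every sequence of clients and every sequence of learning rates in $[0,1/\mu]$. Local steps do not avoid it (Theorem 1). The better of uniform sampling and shuffled round robin attains it (Theorem 2).
- For the Laplace mechanism, we determine the optimal error for each $b$ up to absolute constants (Theorem 3). The best $b$ switches from $1$ to $N$ at $G\approx\kappa\sigma$.
- For the Gaussian mechanism, we determine the number of replies needed to reach the noise floor (Theorem 4).

Sec. II reviews related work and Sec. III sets up the model. Sec. IV presents the hard instance and the matching rate. Secs. V and VI treat the two mechanisms, and Sec. VII concludes. Proofs are in the Appendix.

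## II. Related Work

### A. Client Selection in FL

Loss-based selection [3] and cyclic participation [4] have been proposed to speed up FL. With $b=1$, choosing clients is the same as choosing the order of examples in SGD. Mishchenko et al. [5] showed that a random order eventually beats independent sampling, and our upper bound adapts their argument. Orders that balance the gradients can do better still [6], [7], with guarantees that depend on the dimension.

### B. Lower Bounds for SGD

Nguyen et al. [8] proved lower bounds for decreasing learning rates under independent sampling. For shuffling, the bounds of [9]–[13] assume a constant learning rate. The table compares the closest ones with ours. It lists the excess loss after $R$ passes, in units of $G^2/\mu$ and up to constants, for $b=1$ and $NR\ge\kappa$.

| Work | Client order | Learning rates | Lower bound |
|---|---|---|---|
| Cha et al. [13] | random reshuffling | constant | $\min\{\frac1{NR},\frac{\kappa}{NR^2}\}$ |
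| Rajput et al. [12] | any permutations | constant | $\frac1{N^3R^2}$ |
| Cha et al. [13] | any permutations | constant | $\frac{\kappa}{N^2R^2}$ |
| Theorem 1 | any sequence | any sequence in $[0,1/\mu]$ | $\min\{\frac1{NR},\frac{\kappa\min\{p,N\}}{N^2R^2}\}$ |

Piecewise quadratic losses were used in [11], [13] to turn oscillation into bias, and an instance whose dimension grows with $N$ appears in [12]. We use both ideas. Our additions are a narrow cone, which stores the bias in a direction of low curvature, and a counting argument that applies to each run separately.

### C. Tuning FL with DP

Wu et al. [14] analyzed distributed learning from Laplace-perturbed gradients. Kuru et al. [15] showed that uneven budget splits improve upper bounds, and we use such a split. Lowy and Razaviyayn [16] proved minimax bounds for private FL, which do not isolate the cost of the FedSGD update. The effect of long steps on gradient noise is studied in [17].

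## III. Preliminaries

### A. FedSGD Algorithm

There are $N\ge2$ clients with losses $F_i:\mathbb R^p\to\mathbb R$. Their average $F$ has minimizer $\theta^*$. In round $t=0,\dots,T-1$, the PS selects a set $\mathcal P_t$ of $b$ clients and updates

$$\theta_{t+1}=\theta_t-\frac{\eta_t}{b}\sum_{i\in\mathcal P_t}\left(\nabla F_i(\theta_t)+\mathbf w_t^i\right),\tag{2}$$

where $\mathbf w_t^i$ is the DP noise. The error is $Y_T=\mathbb E\|\theta_T-\theta^*\|^2$. An *instance* consists of losses and a starting point that satisfy the following assumptions.

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex and $\lambda$-smooth, and $\kappa=\lambda/\mu\ge2$.

**Assumption 2.** $\|\nabla F_i(\theta^*)\|\le G$ for all $i$, and $\|\theta_0-\theta^*\|^2\le Y_0$.

Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We write $R=bT/N$ for the average number of replies per client, put $m=\min\{b,N-b\}$, and define

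$$D(T,b)=\frac{G^2}{\mu^2b^2}\min\left\{\frac mT,\ \frac{\kappa\min\{p,N\}}{T^2}\right\}.$$

This will be the cost of partial participation. It vanishes for $b=N$. For $p\ge N$,

$$D(T,b)=\frac{G^2}{\mu^2N}\min\left\{\frac{m}{bR},\ \frac{\kappa}{R^2}\right\}.\tag{3}$$

### B. Differential Privacy

All clients have the same budget. Client $i$ spends a share $\phi_t^i>0$ of it when replying in round $t$, with $\sum_{t:\,i\in\mathcal P_t}\phi_t^i\le1$. Given the past, the selected set and the shares, the noises of a round are independent and centered. Each has equal variance in all coordinates, and total variance

$$\sigma^2/(\phi_t^i)^\nu.$$

- The **Laplace mechanism** has $\nu=2$. For gradients of $\ell_1$-sensitivity $\Delta$, taking $\sigma^2=2p\Delta^2/\epsilon^2$ gives $\epsilon$-DP by composition [18].
- The **Gaussian mechanism** has $\nu=1$, since inverse variances add under composition [19].

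The calibration in [1] is the equal split $\phi_t^i=1/R$.

**Definition 1 (Tuning).** A tuning consists of $T$, nonnegative learning rates fixed before the run, and a possibly randomized rule that chooses $\mathcal P_t$ and the shares from the history. We assume that the resulting noises have finite variance.

## IV. Analysis of FedSGD with Arbitrary Client Schedules

### A. The Hard Instance

Let $p\ge12$ and $q=\min\{N,\lfloor p/3\rfloor\}$. Divide the clients into $q$ groups whose sizes differ by at most one. Let $j(i)$ be the group of client $i$, and let $\alpha_j$ be the fraction of clients in group $j$. Set

$$g_i=G(e_{j(i)}-\alpha)\in\mathbb R^q,\qquad g_{\mathcal P}=\frac1b\sum_{i\in\mathcal P}g_i,$$

where $e_j$ is the $j$th basis vector. Then $\sum_ig_i=0$. Also $\|g_i\|\le G$, because $\|\alpha\|^2\le\max_j\alpha_j\le2\alpha_{j(i)}$.

Write $\theta=(x,y,z)\in\mathbb R^q\times\mathbb R\times\mathbb R^{p-q-1}$. With $s=(\kappa-1)^{-1/2}\le1$, define the cone $\mathcal C=\{\theta:\|x\|\le sy\}$ and the instance

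$$F_i(\theta)=\frac\mu2\|\theta\|^2+\frac{\lambda-\mu}2\operatorname{dist}(\theta,\mathcal C)^2-\langle g_i,x\rangle,\qquad\theta_0=(0,\sqrt{Y_0},0).\tag{4}$$

Half the squared distance to a closed convex set is convex and $1$-smooth. Hence both assumptions hold, with $\theta^*=0$. The instance does not depend on $T$ or $b$, and its clients differ only in a linear term.

Partial participation makes $x$ oscillate. Whenever the iterate leaves the cone, the second term of (4) pushes $y$ upward. Only the first term pulls $y$ back, so lowering the learning rate also slows the removal of this error.

### B. Lower Bound

The first lemma describes the push. Let $\Pi$ be the projection onto $\mathcal C$.

**Lemma 1 (Effect of the cone).** Write $(\kappa-1)(\theta-\Pi\theta)=(u,-a,0)$. Then $a\ge0$ and

$$\|u\|\le a/s,\qquad\|x\|\le s(y+2a).\tag{5}$$

The second lemma shows that a few rounds cannot cancel one another. For $m\ge1$, let $\bar k=\max\{1,\lfloor q/(4m)\rfloor\}$.

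**Lemma 2 (A common direction).** Let $1\le m\le p/12$, $1\le k\le\bar k$ and $\gamma=\frac G{2b}\sqrt{m/k}$. For any collection of at most $k$ sets of $b$ clients, there is a vector $\psi$ with $\|\psi\|\le1$ such that

- $\langle\psi,g_{\mathcal P}\rangle\ge\gamma$ for every $\mathcal P$ in the collection;
- $\langle\psi,g_{\mathcal P}\rangle\ge-\gamma$ for every set $\mathcal P$ of $b$ clients.

The third lemma shows that a path with such increments stays near the origin only if it receives a large correction.

**Lemma 3 (Cost of staying near the origin).** Let $X_{t+1}-X_t=v_tg_{\mathcal P_t}+\Xi_{t+1}-\Xi_t$ with $v_t\ge0$, for $0\le t<T$. Divide the rounds into at most $K$ intervals, called blocks, and let $\mathcal H$ be a set of rounds. Suppose each block $B$ has a vector $\psi_B$ of norm at most one whose inner product with $g_{\mathcal P_t}$ is at least $\gamma>0$ for $t\in B\cap\mathcal H$, and at least $-\gamma$ for all $t$. Put

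$$A=\sum_tv_t\|X_t\|,\qquad U=\sum_B\ \max_{\min B\le r\le t\le\max B+1}\|\Xi_t-\Xi_r\|.$$

Then for every $\rho>0$,

$$\gamma\Big(\sum_tv_t-2\sum_{t\notin\mathcal H}v_t-\frac{2A}\rho\Big)\le2K\rho+2U+\min\Big\{\|X_T\|,\ \gamma\max_tv_t\Big\}.\tag{6}$$

Lemmas 1–3 are proved in Appendices A–C. For learning rates in $[0,1/\mu]$, define the discount $\Omega_t$, the weight $v_t$ of round $t$, and the total noise $V$ by

$$\Omega_t=\prod_{r=t}^{T-1}(1-\mu\eta_r),\qquad v_t=\Omega_{t+1}-\Omega_t=\mu\eta_t\Omega_{t+1},\qquad V=\frac1{\mu^2}\sum_tv_t^2\,\mathbb E\|\mathbf w_t\|^2.$$

Here $\mathbf w_t=\frac1b\sum_{i\in\mathcal P_t}\mathbf w_t^i$. Note that $\Omega_T=1$ and $\sum_tv_t=1-\Omega_0$.

**Proposition 1.** Let $12m\le p$. On instance (4), every tuning with learning rates in $[0,1/\mu]$ satisfies the following.

(a) $Y_T\ge\max\{\Omega_0^2Y_0,\ V/2\}$.

(b) Let $n\ge\kappa$. If some set $\mathcal H$ of at most $n$ rounds has $\sum_{t\notin\mathcal H}v_t\le1/16$, then $Y_T\ge c\min\{Y_0,D(n,b)\}$.

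The proof is in Appendix D. Without noise, it gives a statement about every possible run.

**Theorem 1.** Let $12m\le p$ and consider instance (4) without noise. For every $T$, every sequence of sets $\mathcal P_t$ of size $b$, and every sequence $\eta_t\in[0,1/\mu]$,

$$\|\theta_T-\theta^*\|^2\ge c\min\big\{Y_0,\ D(\max\{T,\kappa\},b)\big\}.$$

The same bound holds in each of the following cases.

1. The output is any convex combination of $\theta_0,\dots,\theta_T$, and all $\eta_t\le1/(2\mu)$.
2. In each round the selected clients take any finite number of local gradient steps before averaging, with a common sequence of rates in $[0,1/\mu]$ (FedAvg).
3. The PS averages with arbitrary convex weights, and $b\le N/2$.

Theorem 1 is proved in Appendix E.

**Remark I.** Line searches and gradient-based selection rules produce some sequence of sets and rates, so they are covered whenever the rates lie in $[0,1/\mu]$. The last row of the table follows from $F(\theta)-F(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$, with $Y_0=G^2/\mu^2$.

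**Remark II.** The analysis in [1] assumes bounded gradients along the run. Instance (4) has this property without noise if $\eta_t\le1/\lambda$ and $Y_0\le G^2/\mu^2$. Indeed,

$$\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_t(\lambda-\mu)\Pi\theta_t+\eta_t(g_{\mathcal P_t},0,0).$$

Induction gives $\|\theta_t\|\le G/\mu$ and $\operatorname{dist}(\theta_t,\mathcal C)\le G/\lambda$, so $\|\nabla F_i(\theta_t)\|\le3G$.

### C. Matching Convergence Rate

**Theorem 2.** Let $p\ge N$, $R\ge1$ and $\nu\in\{1,2\}$. There is a tuning with $\eta_t\le1/(2\lambda)$, depending only on $N,b,T,\mu,\lambda$, such that on every instance

$$Y_T\le2e^{-T/(8\kappa)}\|\theta_0-\theta^*\|^2+C\left(D(T,b)+\frac{\sigma^2R^{\nu-1}}{\mu^2N}\right).$$

If $mT\le\kappa N$, it draws the sets $\mathcal P_t$ independently and uniformly. Otherwise it uses round robin in a uniformly random cyclic order.

The proof is in Appendix F.

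**Remark III.** Take $p\ge6N$, $b\le N/2$, $R\geq1$, and $T$ large enough that the exponential term is negligible. While $R\le\kappa$, no selection rule improves the $G^2$ term of (1) by more than a constant factor. For $R>\kappa$, the best possible improvement is a factor of order $R/\kappa$.

**Remark IV.** The dependence on $p$ in Theorem 1 is also optimal when $p\ge\log N$. Banaszczyk [20] proved that $N$ vectors in $\mathbb R^p$ with sum zero and norms at most $G$ can be ordered so that all partial sums have norm at most $CG\sqrt{p+\log N}$. Ordering the vectors $\nabla F_i(\theta^*)$ in this way, in the spirit of [7], replaces $N$ by $p+\log N$ in the round-robin estimate of Appendix F. This order depends on the instance.

## V. Analysis of FedSGD-DPC with Laplace Noise

### A. Optimal Error

For $\sigma>0$, define

$$R^*(b)=1+\frac{b\kappa}N+\min\left\{\sqrt{\frac mb}\,\frac G\sigma,\ \Big(\frac{\kappa G^2}{\sigma^2}\Big)^{1/3}\right\},\qquad E(b)=\min\left\{Y_0,\ \frac{\sigma^2R^*(b)}{\mu^2N}\right\}.$$

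**Theorem 3.** Let $\nu=2$, $p\ge6N$ and $1\le b\le N$.

(a) Some tuning with $\eta_t\le1/(2\lambda)$ has $Y_T\le CE(b)$ on every instance. Its selections and shares are independent of the data.

(b) Every tuning with $\eta_t\le1/\lambda$ has $Y_T\ge cE(b)$ on instance (4).

(c) Fix $T$ with $R\ge1$, the equal split, and any learning rates in $[0,1/\mu]$. Then some instance has $Y_T\ge cE(b)$ under every selection rule.

The proof is in Appendix G. Part (b) covers the range of learning rates assumed in [1], with arbitrary adaptive selection and budget splitting. Part (c) shows that longer steps do not help under the noise calibration of [1].

### B. Optimizing $T$ and $b$

For $b\le N/2$ we have $R^*(b)\ge R^*(1)$. For $b>N/2$ we have $R^*(b)\ge R^*(N)/2$. Moreover, $(\kappa G^2/\sigma^2)^{1/3}$ always lies between $G/\sigma$ and $\kappa$. Up to constants, there are therefore three solutions.

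- **Solution 1:** If $G\le\kappa\sigma$, take $b=1$. The error has order $\big(\sigma^2(1+\kappa/N)+\sigma G\big)/(\mu^2N)$.
- **Solution 2:** If $G>\kappa\sigma$, take $b=N$. The error has order $\kappa\sigma^2/(\mu^2N)$.
- **Solution 3:** If $Y_0$ is below the applicable value, take $T=0$.

Zhou et al. found the alternatives $b=1$, $b=N$ and $T=0$ for their upper bound. Theorem 3 confirms them for the worst-case error itself and locates the switch.

**Remark I.** Fix $b<N$ and let $\sigma\to0$, for example by giving clients more data. The optimal error then has order

$$\frac{\kappa^{1/3}G^{2/3}\sigma^{4/3}}{\mu^2N}.$$

This is the same for $b=N-1$ as for $b=1$. Theorem 2 attains it with order $(\kappa G^2/\sigma^2)^{1/3}$ replies per client, and Proposition 1 shows that this many are needed. Minimizing (1) instead prescribes order $1/\sigma$ replies.

**Remark II.** For $b=N$, the tuning in part (a) reaches error of order $\sigma^2$ with a number of queries that grows only logarithmically in $1/\sigma$.

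## VI. Analysis of FedSGD-DPC with Gaussian Noise

**Theorem 4.** Let $\nu=1$, $p\ge6N$ and $T\ge\kappa$. On instance (4), every tuning with learning rates in $[0,1/\mu]$ has

$$Y_T\ge c\min\left\{Y_0,\ \frac{\sigma^2}{\mu^2N}+D(T,b)\right\}.$$

The proof is in Appendix H. For $R\ge1$, Theorem 2 matches this bound once its exponential term is negligible.

For this mechanism, [1] recommends taking $T$ as large as possible whenever training helps at all. Theorem 4 shows that the limit obtained there, of order $\sigma^2/(\mu^2N)$, cannot be lowered by tuning when $Y_0$ is large compared with it. By (3), and apart from the burn-in, reaching that floor takes order

$$\min\left\{\frac mb\,\frac{G^2}{\sigma^2},\ \frac{\sqrt\kappa\,G}\sigma\right\}$$

replies per client whenever this number is at least one.

## VII. Conclusion and Future Work

We proved a lower bound for FedSGD that holds for every client schedule, and used it to find the optimal error with Laplace and Gaussian noise up to absolute constants.

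These bounds concern the update (2) and the variants in Theorem 1. A PS that stores gradients can avoid the cost $D(T,b)$, for example by collecting replies from all clients before it moves. We have not treated negative learning rates, losses with Lipschitz Hessians, or the exact dependence on $\kappa$ when long steps are combined with uneven Laplace budgets.

## References

[1] Y. Zhou, X. Liu, Y. Fu, D. Wu, C. Li and S. Yu, "Optimizing the numbers of queries and replies in federated learning with differential privacy," arXiv:2107.01895, 2021.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] Y. J. Cho, J. Wang and G. Joshi, "Towards understanding biased client selection in federated learning," AISTATS, 2022.

[4] Y. J. Cho et al., "On the convergence of federated averaging with cyclic client participation," ICML, 2023.

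[5] K. Mishchenko, A. Khaled and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," NeurIPS, 2020.

[6] Y. Lu, W. Guo and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," NeurIPS, 2022.

[7] Y. Kim, J. Cha and C. Yun, "Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems," arXiv:2506.04126, 2025.

[8] P. H. Nguyen, L. M. Nguyen and M. van Dijk, "Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD," NeurIPS, 2019.

[9] I. Safran and O. Shamir, "How good is SGD with random shuffling?" COLT, 2020.

[10] I. Safran and O. Shamir, "Random shuffling beats SGD only after many epochs on ill-conditioned problems," NeurIPS, 2021.

[11] S. Rajput, A. Gupta and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," ICML, 2020.

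[12] S. Rajput, K. Lee and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" ICLR, 2022.

[13] J. Cha, J. Lee and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," ICML, 2023.

[14] N. Wu, F. Farokhi, D. Smith and M. A. Kaafar, "The value of collaboration in convex machine learning with differential privacy," IEEE S&P, 2020.

[15] N. Kuru, Ş. İ. Birbil, M. Gürbüzbalaban and S. Yıldırım, "Differentially private accelerated optimization algorithms," arXiv:2008.01989, 2020.

[16] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

[17] "The sample cost of long gradient steps," arXiv:2612.50733.

[18] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[19] J. Dong, A. Roth and W. J. Su, "Gaussian differential privacy," J. R. Stat. Soc. B, 2022.

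[20] W. Banaszczyk, "On series of signed vectors and their rearrangements," Random Structures & Algorithms, 2012.

[21] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

## Appendix

Dividing the losses and noises by $\mu$ and multiplying the learning rates by $\mu$ leaves the iterates unchanged. We therefore take $\mu=1$ and $\lambda=\kappa$ throughout.

### A. Proof of Lemma 1

The vector $\theta-\Pi\theta$ lies in the polar cone of $\mathcal C$. Hence $\langle u,x'\rangle-a\le0$ whenever $\|x'\|\le s$, which gives $s\|u\|\le a$.

Since $\Pi\theta=(x-s^2u,\ y+s^2a,\ z)$ lies in $\mathcal C$,

$$\|x\|\le s^2\|u\|+s(y+s^2a)\le s(y+2a).\qquad\blacksquare$$

### B. Proof of Lemma 2

For a set $\mathcal P$ of $b$ clients, let $\mathcal Q=\mathcal P$ if $b\le N/2$, and let $\mathcal Q$ be its complement otherwise. Then $|\mathcal Q|=m$ and

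$$g_{\mathcal P}=\pm\frac Gb\sum_{i\in\mathcal Q}(e_{j(i)}-\alpha),$$

where the sign depends only on $b$ and $N$.

Let $\mathcal S$ be the set of groups that meet $\mathcal Q$ for some member of the collection. Then $|\mathcal S|\le km$. We claim that $\alpha(\mathcal S):=\sum_{j\in\mathcal S}\alpha_j\le1/2$.

- If $q=N$, then $\alpha_j=1/N$ and $km\le\max\{m,N/4\}\le N/2$.
- If $q<N$, then $q\ge4m$, so $km\le q/4$, while $\alpha_j\le2/q$.

Take $\psi=\pm\mathbf 1_{\mathcal S}/\sqrt{km}$, with the same sign as above. For members of the collection, $\langle\psi,g_{\mathcal P}\rangle=2\gamma(1-\alpha(\mathcal S))\ge\gamma$. For every $\mathcal P$, the inner product is at least $-2\gamma\,\alpha(\mathcal S)\ge-\gamma$. ∎

### C. Proof of Lemma 3

Call a round $t<T$ *near* if $\|X_t\|\le\rho$, and *regular* if it is near and lies in $\mathcal H$. The rounds that are not regular have total weight at most

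$$\ell=\sum_{t\notin\mathcal H}v_t+A/\rho.$$

If no round is near, the left side of (6) is at most zero. Otherwise, let $B_1,\dots,B_J$ be the blocks that contain a near round, in order. Let $r_j$ be the first near round of $B_j$, and put $r_{J+1}=T$.

Each regular round lies in exactly one interval $[r_j,r_{j+1})$, and it then belongs to $B_j\cap\mathcal H$. For each $j$,

$$\sum_{r_j\le t<r_{j+1}}v_t\langle\psi_{B_j},g_{\mathcal P_t}\rangle\le\|X_{r_j}\|+\|X_{r_{j+1}}\|+\|\Xi_{r_{j+1}}-\Xi_{r_j}\|.$$

Now sum over $j$. A regular round contributes at least $\gamma v_t$ on the left, and any other round contributes at least $-\gamma v_t$. The left side is therefore at least $\gamma(\sum_tv_t-2\ell)$.

Each block contains at most one $r_j$, so it meets at most two of the intervals. Splitting the increments of $\Xi$ at block boundaries bounds their total by $2U$. The right side is therefore at most $2K\rho+\|X_T\|+2U$.

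For the other term of the minimum, let $r_{J+1}$ be the last near round instead. Then $\|X_{r_{J+1}}\|\le\rho$. At most one regular round is omitted, which lowers the bound on the left by at most $\gamma\max_tv_t$. ∎

### D. Proof of Proposition 1

Let $(u_t,a_t)$ be given by Lemma 1 at $\theta_t$, and put $X_t=\Omega_tx_t$. Write $\mathbf w_t^x,\mathbf w_t^y,\mathbf w_t^z$ for the three parts of $\mathbf w_t$. Multiplying (2) by $\Omega_{t+1}$ gives

$$\begin{aligned}X_{t+1}&=X_t+v_t(g_{\mathcal P_t}-u_t-\mathbf w_t^x),\\ \Omega_{t+1}y_{t+1}&=\Omega_ty_t+v_t(a_t-\mathbf w_t^y),\\ \Omega_{t+1}z_{t+1}&=\Omega_tz_t-v_t\mathbf w_t^z.\end{aligned}\tag{7}$$

The weights are deterministic, so the weighted noise sums are martingales.

*Part (a).* The vector $z$ has at least $p/2$ coordinates, so $\mathbb E\|z_T\|^2\ge V/2$. Define

$$h=\Omega_0y_0+\sum_tv_ta_t.$$

All its terms are nonnegative, and $\mathbb Eh=\mathbb Ey_T$. Thus $\sqrt{Y_T}\ge\mathbb Eh\ge\Omega_0\sqrt{Y_0}$.

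*Part (b).* We may assume $m\ge1$ and $G>0$. It suffices to prove $\delta^2\ge cD(n,b)$ for every $\delta$ with $Y_T\le\delta^2$ and $0<\delta\le\sqrt{Y_0}/8$. For such a $\delta$, the proof of (a) gives

$$\mathbb Eh\le\delta,\qquad V\le2\delta^2,\qquad\sum_tv_t\ge7/8.\tag{8}$$

Set $k=\min\{\bar k,\lfloor ns^2\rfloor\}\ge1$ and $K=\lceil n/k\rceil\le2n/k$. Since $K\ge1/s^2$,

$$1\le1/s\le\sqrt K\le Ks.\tag{9}$$

Divide the rounds into at most $K$ deterministic blocks, each containing at most $k$ rounds of $\mathcal H$. By Lemma 2, Lemma 3 applies to every realization of the run, with $\Xi_t=-\sum_{r<t}v_r(u_r+\mathbf w_r^x)$.

To bound $A$, let $M=\max_t|\sum_{r<t}v_r\mathbf w_r^y|$. Doob's $L^2$ inequality gives $\mathbb EM\le2\sqrt V\le3\delta$. By (7), $\Omega_ty_t\le h+M$ for every $t$. Then (5) gives $\|X_t\|\le s(h+M+2a_t)$, and hence

$$\mathbb EA\le s\,\mathbb E(3h+M)\le6s\delta.$$

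To bound $U$, note that the terms $u_t$ contribute at most $\sum_tv_t\|u_t\|\le h/s$. Let $V_B$ be the part of $V$ that comes from block $B$. By Doob's inequality, the noise in that block contributes at most $4\sqrt{V_B}$ in expectation. Cauchy–Schwarz gives

$$\mathbb EU\le\delta/s+4\sqrt{KV}\le\delta(1/s+6\sqrt K).$$

Take expectations in (6) with $\rho=96s\delta$. The left side is at least $\gamma(\frac78-\frac18-\frac18)$. Using (9) on the right,

$$\frac58\gamma\le206\,Ks\delta+\mathbb E\min\Big\{\|x_T\|,\ \gamma\max_tv_t\Big\}.\tag{10}$$

Since $\mathbb E\|x_T\|\le\delta\le Ks\delta$, we obtain

$$\delta^2\ge\frac{c\gamma^2}{K^2s^2}\ge\frac{cG^2\,mk(\kappa-1)}{b^2n^2}.\tag{11}$$

Finally, $\lfloor ns^2\rfloor(\kappa-1)\ge n/2$ and $m\bar k\ge q/8\ge\min\{p,N\}/32$. Therefore

$$mk(\kappa-1)\ge\min\big\{mn/2,\ \kappa\min\{p,N\}/64\big\},$$

and (11) gives $\delta^2\ge cD(n,b)$. ∎

### E. Proof of Theorem 1

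Apply Proposition 1(b) without noise, with $n=\max\{T,\kappa\}$ and with $\mathcal H$ the set of all rounds. This proves the main claim.

*Case 1.* Without noise, $h=y_T$, and $y_T\geq\Omega_0y_0>0$ when $Y_0>0$. If $y_T\le\sqrt{Y_0}/8$, then (8) holds with $\delta=y_T$, and so does (10). Since $v_t\le1/2$, the minimum in (10) is at most $\gamma/2$. Thus $\gamma/8\le206Ks\,y_T$, and (11) follows as before. In either case,

$$y_T\ge c\sqrt{\min\{Y_0,D(n,b)\}}.$$

The same argument applies to every prefix of the run, with the same $n$. Hence every $y_t$ obeys this bound, and so does every convex combination.

*Case 2.* Index time by local steps, and let $\theta_t$ be the average of the selected clients' local models. It satisfies (7), with $(u_t,a_t)$ the average of the local values. The inequalities (5) and $a\ge0$ are preserved by averaging.

Let each block consist of all local steps in at most $k$ consecutive rounds, and let $\mathcal H$ contain all steps. We need at most $K$ blocks, each involving at most $k$ client sets. The rest of Appendix D does not depend on the number of steps and applies unchanged.

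*Case 3.* For $b\le N/2$, the vector in Appendix B satisfies $\langle\psi,g_i\rangle\ge\gamma$ for each client in a set of the collection, and $\langle\psi,g_i\rangle\ge-\gamma$ for every client. Lemma 2 therefore holds for arbitrary convex weights, and the rest is unchanged. ∎

### F. Proof of Theorem 2

*Learning rates.* As in [21], we use a constant phase followed by a decreasing one:

$$\eta_t=\frac6{12\kappa+\max\{0,\ t-\lceil T/2\rceil\}}.$$

Then $\eta_t\le1/(2\kappa)$, $\eta_T\le12/T$ and $0\le\eta_t-\eta_{t+1}\le\eta_t^2/6$. Suppose that for some $A_1,A_2\ge0$,

$$d_{t+1}\le(1-\eta_t/2)d_t+\eta_t^2A_1+\eta_t^3A_2.\tag{12}$$

Since $\eta_{t+1}/\eta_t\ge(\eta_{t+1}/\eta_t)^2\ge1-\eta_t/3$, induction gives

$$d_t\le d_0\prod_{r<t}(1-\eta_r/2)+6(\eta_tA_1+\eta_t^2A_2).$$

In particular,

$$d_T\le e^{-T/(8\kappa)}d_0+C(A_1/T+A_2/T^2).\tag{13}$$

*Budget.* A client that has already replied $r$ times spends the share $R/((R+r)(R+r+1))$. These shares sum to one over $r\ge0$.

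Under round robin, $r\le R$. Under independent sampling, $r$ is independent of the current selection and is binomial with mean at most $R$, so $\mathbb Er^4\le15R^4$. In both cases,

$$\mathbb E\|\mathbf w_t\|^2\le S:=C\sigma^2R^\nu/b,\qquad S/T=C\sigma^2R^{\nu-1}/N.$$

*Sampling variance.* The vectors $\nabla F_i(\theta^*)$ sum to zero. For a uniformly random set $\mathcal J$ of $j$ clients, it follows that

$$\mathbb E\Big\|\sum_{i\in\mathcal J}\nabla F_i(\theta^*)\Big\|^2\le\frac{j(N-j)}{N-1}G^2\le\min\{j,N-j\}G^2.\tag{14}$$

Let $f_t=\frac1b\sum_{i\in\mathcal P_t}F_i$.

*Independent sampling.* Cocoercivity and (14) give, for fixed $\theta$,

$$\mathbb E\|\nabla f_t(\theta)\|^2\le2\kappa\langle\nabla F(\theta),\theta-\theta^*\rangle+2mG^2/b^2.$$

Expand $\|\theta_{t+1}-\theta^*\|^2$, and use $\eta_t\le1/(2\kappa)$ and strong convexity. This gives (12) for $d_t=\mathbb E\|\theta_t-\theta^*\|^2$, with $A_1=S+2mG^2/b^2$ and $A_2=0$. Then (13) proves the theorem when $mT\le\kappa N$.

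*Round robin.* We use the comparison sequence of [5]. Put

$$Z_t=\sum_{r<t}\nabla f_r(\theta^*),\qquad\zeta_t=\theta^*-\eta_tZ_t.$$

Complete passes over the clients cancel, so (14) gives $\mathbb E\|Z_t\|^2\le\bar Z:=NG^2/b^2$.

Let $B_t(u,v)=f_t(u)-f_t(v)-\langle\nabla f_t(v),u-v\rangle$ and $\Delta_t=\nabla f_t(\theta_t)-\nabla f_t(\theta^*)$. Then

$$\langle\Delta_t,\theta_t-\zeta_t\rangle=B_t(\zeta_t,\theta_t)+B_t(\theta_t,\theta^*)-B_t(\zeta_t,\theta^*).$$

Strong convexity and smoothness give

$$B_t(\zeta_t,\theta_t)\ge\tfrac12\|\theta_t-\zeta_t\|^2,\qquad B_t(\theta_t,\theta^*)\ge\frac{\|\Delta_t\|^2}{2\kappa},\qquad B_t(\zeta_t,\theta^*)\le\tfrac\kappa2\eta_t^2\|Z_t\|^2.$$

Hence

$$\|\theta_t-\zeta_t-\eta_t\Delta_t\|^2\le(1-\eta_t)\|\theta_t-\zeta_t\|^2+\kappa\eta_t^3\|Z_t\|^2.$$

Moreover,

$$\theta_{t+1}-\zeta_{t+1}=(\theta_t-\zeta_t-\eta_t\Delta_t)-(\eta_t-\eta_{t+1})Z_{t+1}-\eta_t\mathbf w_t.$$

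The last term is centered given the order and the past. To the first two, apply $\|u+v\|^2\le(1+\eta_t/2)\|u\|^2+(1+2/\eta_t)\|v\|^2$. This gives (12) for $d_t=\mathbb E\|\theta_t-\zeta_t\|^2$, with $A_1=S$ and $A_2=2\kappa\bar Z$.

Since $\zeta_0=\theta^*$ and $Y_T\le2d_T+2\eta_T^2\bar Z$, inequality (13) proves the theorem when $mT>\kappa N$. ∎

### G. Proof of Theorem 3

Let $R_0$ be the minimum in the definition of $R^*(b)$. For $n>0$ and $\bar R=bn/N$, formula (3) gives

$$D(n,b)\le\frac{\sigma^2R_0}N\ \text{ if }\bar R\ge R_0,\qquad D(n,b)\ge\frac{\sigma^2R_0}N\ \text{ if }\bar R\le R_0.\tag{15}$$

*Part (a).* If $E(b)=Y_0$, take $T=0$. Otherwise let $T_1=\lceil24NR^*(b)/b\rceil\ge24\kappa$. Run the tuning of Theorem 2 with horizon $T_1$ a total of $J$ times, each run starting from the previous output. In the $j$th run from the end, multiply all shares by $2^{-j}$. The total budget is respected, and that run has $4^j\sigma^2$ in place of $\sigma^2$.

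Since $2e^{-3}\le1/8$, Theorem 2 and (15) give

$$Y_T\le8^{-J}Y_0+C\sum_{j=1}^J8^{1-j}4^j\,\frac{\sigma^2R^*(b)}N.$$

The series is bounded. Take $J=\lceil\log_8(Y_0/E(b))\rceil$.

*Part (b).* If $\Omega_0>1/8$, Proposition 1(a) finishes the proof. Assume then that $\sum_tv_t\ge7/8$, and put $Q=\sum_tv_t^{2/3}$.

Sums over $(t,i)$ below range over $i\in\mathcal P_t$. In every realization, $\sum_{t,i}\phi_t^i\le N$. Hölder's inequality gives

$$\sum_{t,i}\frac{v_t^2}{(\phi_t^i)^2}\ge\frac{(bQ)^3}{N^2},\qquad\sum_{t,i}\frac{v_t^2}{\phi_t^i}\ge\frac{(7b/8)^2}N.\tag{16}$$

Recall that $V=\frac{\sigma^2}{b^2}\,\mathbb E\sum_{t,i}v_t^2(\phi_t^i)^{-\nu}$ and $\phi_t^i\le1$. With $n=(16Q)^3$ and $\bar R=bn/N$, we obtain

$$V\ge c\,\sigma^2(1+\bar R)/N.\tag{17}$$

Since $v_t\le1/\kappa$, we have $Q\ge\frac78\kappa^{1/3}$, so $n\ge\kappa$. The set $\mathcal H=\{t:v_t>1/n\}$ has at most $n$ elements, and

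$$\sum_{t\notin\mathcal H}v_t\le n^{-1/3}Q=1/16.$$

The two parts of Proposition 1 now give

$$Y_T\ge c\min\left\{Y_0,\ \frac{\sigma^2(1+\bar R)}N+D(n,b)\right\}.\tag{18}$$

By $\bar R\ge b\kappa/N$ and (15), this is at least $cE(b)$.

*Part (c).* Let $P(u)=\prod_t(1-\eta_tu)$. Suppose $|P(u)|>1$ for some $u\in[1,\kappa]$. The losses $F_i=\frac u2\|\theta\|^2$ give $\mathbb E\theta_T=P(u)\theta_0$, so $Y_T\ge Y_0$ when $\|\theta_0\|^2=Y_0$.

Otherwise $|P|\le1$ on all of $[0,\kappa]$, because $\eta_t\le1$. In this case we use instance (4), and may again assume $\Omega_0\le1/8$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ is bounded by $\cosh(T\operatorname{arcosh}r)$ at each $r\ge1$. After an affine change of variable, this gives for every $\tau>0$

$$\sum_t\ln(1+\eta_t/\tau)=\ln P(-1/\tau)\le T\operatorname{arcosh}\Big(1+\frac2{\tau\kappa}\Big)\le\frac{2T}{\sqrt{\tau\kappa}}.$$

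Take $\tau=\kappa/(16T)^2$. Since $\ln(1+r)\ge r/2$ on $[0,1]$, we get $\sum_{\eta_t\le\tau}\eta_t\le1/4$.

The rounds with $\Omega_{t+1}\ge1/2$ have total weight at least $1/2$. Since $v_t\le\eta_t$, those among them with $\eta_t>\tau$ have total weight at least $1/4$. Each of these has $v_t\ge\tau/2$, so $\sum_tv_t^2\ge\tau/8$. Cauchy–Schwarz also gives $\sum_tv_t^2\ge(7/8)^2/T$.

With $n=\max\{T,\kappa\}$, the equal split therefore yields

$$V=\frac{\sigma^2bT^2}{N^2}\sum_tv_t^2\ge\frac{c\,\sigma^2bn}{N^2}.$$

Since $\bar R=bn/N\ge R\ge1$, this is (17). Proposition 1, with $\mathcal H$ the set of all rounds, gives (18) and hence the claim. ∎

### H. Proof of Theorem 4

If $\Omega_0>1/8$, Proposition 1(a) gives $Y_T\ge Y_0/64$. Otherwise the second inequality in (16) gives $V\ge c\sigma^2/N$, so $Y_T\ge c\sigma^2/N$. Proposition 1(b), with $n=T$ and $\mathcal H$ the set of all rounds, gives $Y_T\ge c\min\{Y_0,D(T,b)\}$. Averaging the last two bounds proves the theorem. ∎
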